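# A multiplier-free proof of finite convergence for the outer-approximation algorithm

Claude

*Autonomous unpublished manuscript*

A short proof is presented of the theorem of Duran and Grossmann that outer-approximation solves a convex mixed-integer nonlinear program in finitely many iterations. The assumptions are a compact convex continuous domain, finitely many integer assignments, differentiable convex functions, and a Slater point in each feasible subproblem. The analysis consists of two moves along line segments, and requires no multipliers, duality, separation theorem, tangent cones or active sets. The equivalence with the linear master program, which is known to be false as first stated, is obtained in its corrected form. Finally, the argument is compared with earlier proofs.

*Key words:* Mixed-integer nonlinear programming, outer-approximation, finite convergence, Slater's condition.

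## 1. Introduction

The subject of this paper is the mixed-integer nonlinear program

$$
z=\min\{c^{\mathrm T}y+f(x):\ g(x)+By\le 0,\ x\in X,\ y\in U\}, \tag{P}
$$

where $g$ has $p$ components. Vector inequalities, strict or not, are read componentwise. Fixing the assignment $y$ leaves the subproblem

$$
z(y)=c^{\mathrm T}y+\min\{f(x):\ g(x)+By\le 0,\ x\in X\}. \tag{$S(y)$}
$$

Let $V$ be the set of $y\in U$ for which $S(y)$ is feasible. The assumptions are the following.

- **(A1)** $X\subset R^n$ is nonempty, compact and convex, and $U\subset R^m$ is nonempty and finite.
- **(A2)** $f$ and the components of $g$ are convex on $X$ and differentiable at each point of $X$.
- **(A3)** Each $y\in V$ has a Slater point, that is, an $s\in X$ with $g(s)+By<0$.

By compactness, every feasible subproblem has an optimal solution.

Duran and Grossmann [3] proposed to solve $P$ by alternating between subproblems and a master program formed from linearizations at their solutions. Their main result [3, Theorems 2 and 3] is that this procedure ends after finitely many iterations at an optimal solution. Besides (A1)–(A3), they assume that $X$ is a polytope, that the derivatives are continuous, and that $P$ is feasible. These further conditions are not needed below, although the first is what makes the master program linear.

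Several proofs are available. The original one uses the Karush–Kuhn–Tucker (KKT) conditions, as do those of Bonami et al. [2] and Wei and Ali [10]. Lubin et al. [7] appeal to strong duality. The simplest proof known to the author, and the closest to the present one, is that of Fletcher and Leyffer [5], who also repaired the treatment of infeasible subproblems. Their argument is still the one used in the recent study of Tamm and Kronqvist [9]. All of these proofs take one fact from the theory of nonlinear programming: a solution of a subproblem remains optimal when the subproblem is linearized at that solution.

The main idea here is that this fact is easier to prove directly than the theorems from which it is usually deduced. A better point of the linearized subproblem is first moved slightly toward a Slater point. A short step from the solution toward the resulting point is then feasible and better in the nonlinear subproblem, which is impossible. Both moves are classical in the study of constraint qualifications [1, 8], and the final counting argument is that of [3, 5]. The contribution is to combine them so that the intervening theory is not needed.

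The complete proof of the main result, Theorem 3, consists of Section 2, properties (B1) and (B2) in Section 3, and two paragraphs in Section 6. Theorems 1–3 are numbered to match [3]. The comparison with earlier proofs is made in Section 7.

## 2. Outer-approximation

For a differentiable scalar or vector function $h$ and a point $a\in X$, write

$$h_a(x)=h(a)+\nabla h(a)^{\mathrm T}(x-a).$$

For fixed $x\in X$, the definition of the derivative gives

$$
h\big(a+t(x-a)\big)=(1-t)\,h(a)+t\,h_a(x)+o(t)\qquad (t\downarrow 0). \tag{1}
$$

If the components of $h$ are convex, the left side is at most $(1-t)h(a)+t\,h(x)$. Cancelling, dividing by $t$ and letting $t\downarrow0$ yields the gradient inequality

$$
h_a(x)\le h(x). \tag{2}
$$

**Lemma 1.** *Assume* (A1)–(A3), *and let $a$ be an optimal solution of $S(y)$. If $x\in X$ and $g_a(x)+By\le0$, then $f_a(x)\ge f(a)$.*

**Proof.** Suppose that $f_a(x)<f(a)$. Put $h=(f-f(a),\ g+By)$, so that $h(a)\le0$.

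Let $s$ be a Slater point for $y$, and let $w=(1-\varepsilon)x+\varepsilon s\in X$. For a sufficiently small $\varepsilon>0$ the affine map $h_a$ satisfies $h_a(w)<0$. Indeed, its first component is negative at $x$, while the others are nonpositive at $x$ and, by (2), negative at $s$.

With this $w$ fixed, (1) gives, for all small $t>0$,

$$
h\big(a+t(w-a)\big)\le t\,h_a(w)+o(t)<0 .
$$

Thus $a+t(w-a)\in X$ is feasible in $S(y)$ and has a smaller objective value than $a$, a contradiction. □

## 3. Master program and bounding properties

Let $A\subset X$ be a nonempty finite set of linearization points. Let $W$, with $V\subseteq W\subseteq U$, be the set of assignments not removed by integer cuts. The associated master program is

$$
\begin{aligned}
\min\ \ & c^{\mathrm T}y+\mu\\
\text{s.t.}\ \ & f_a(x)\le\mu,\quad g_a(x)+By\le0\qquad\text{for all }a\in A,\\
& x\in X,\quad y\in W,\quad \mu\in R .
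\end{aligned}
\tag{$M(A,W)$}
$$

It has two bounding properties.

- **(B1)** If $(x,y)$ is feasible in $P$, then $(x,y,f(x))$ is feasible in $M(A,W)$, with the same cost. This follows from (2) and $V\subseteq W$.
- **(B2)** If $A$ contains an optimal solution $a$ of $S(y)$, then every feasible point $(x,y,\mu)$ of $M(A,W)$ with that assignment costs at least $z(y)$. Indeed, $\mu\ge f_a(x)\ge f(a)$ by Lemma 1.

**Theorem 1.** *Assume* (A1)–(A3) *and $V\neq\emptyset$. Let $A$ contain an optimal solution of $S(y)$ for every $y\in V$. Suppose that no assignment outside $V$ occurs in a feasible point of $M(A,W)$, as is the case when $W=V$. Then $P$ and $M(A,W)$ have the same optimal value and the same optimal assignments. Moreover, $(x,y)$ is optimal in $P$ if and only if it is feasible in $P$ and $(x,y,f(x))$ is optimal in $M(A,W)$.*

**Proof.** For fixed $y\in V$, both programs attain the minimum $z(y)$, by (B1) and (B2). For fixed $y\notin V$, both are infeasible. This proves the first assertion, and the second follows from it by (B1). □

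The bounds $\min_Xf\le\mu\le\max_Xf$ used in [3] may be added, since they preserve (B1) and (B2).

The statement in [3, Theorem 1] omits both the exclusion of infeasible assignments and the words "feasible in $P$". Either omission makes it false, as is known from [5] and [2] respectively. Examples are given in the Appendix. The convergence theorem is unaffected, and its proof below does not use Theorem 1.

## 4. Infeasible subproblems

In [3], an assignment found to be infeasible is deleted by an integer cut, so no analysis is needed for the original algorithm. Fletcher and Leyffer [5] showed that linearizing at a point of least violation makes the deletion unnecessary. For the usual measures of violation this is also immediate from (1). Let $u^+$ denote the componentwise positive part of $u$, and let $\|\cdot\|$ be an $\ell_q$ norm, $1\le q\le\infty$.

**Lemma 2.** *Assume* (A1) *and* (A2). *Let $y\in U\setminus V$, and let $a$ minimize $\|(g(x)+By)^+\|$ over $X$. Then no $x\in X$ satisfies $g_a(x)+By\le0$.*

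**Proof.** Put $h=g+By$ and $\delta=\|h(a)^+\|>0$. If $x\in X$ and $h_a(x)\le0$, then (1) gives

$$\|h(a+t(x-a))^+\|\le(1-t)\delta+o(t)<\delta$$

for small $t>0$, contrary to the choice of $a$. □

In particular, Theorem 1 holds with $W=U$ if $A$ also contains one such point for each $y\in U\setminus V$.

## 5. Algorithm

*Step 1.* Put $A=\emptyset$, $W=U$, $z^*=+\infty$ and $i=1$. Choose any $y^1\in U$.

*Step 2.* Solve $S(y^i)$.

- (a) If it is feasible, let $x^i$ be an optimal solution. If $z(y^i)\le z^*$, record $(x^*,y^*)=(x^i,y^i)$ and $z^*=z(y^i)$.
- (b) If it is infeasible, let $x^i$ be any point of $X$ and delete $y^i$ from $W$. The deletion is optional when $x^i$ is chosen as in Lemma 2.

In either case add $x^i$ to $A$.

*Step 3.* Let $M^i$ be the program $M(A,W)$ with the additional constraint

$$
c^{\mathrm T}y+\mu<z^*. \tag{3}
$$

If $M^i$ is infeasible, stop. Otherwise let $y^{i+1}$ be the assignment in any feasible point of $M^i$, increase $i$ by one, and go to Step 2.

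Only infeasible assignments are deleted, so $V\subseteq W$ holds throughout.

The algorithm of [3] is the special case in which Step 3 selects an optimal point of $M^i$. Such a point exists whenever $M^i$ is feasible, because $M(A,W)$ amounts to minimizing the continuous function $c^{\mathrm T}y+\max_{a\in A}f_a(x)$ over a compact set. In [3] the cost is also required to be at least the optimal value of $M^{i-1}$. This removes no point, since the feasible set of $M^i$ is contained in that of $M^{i-1}$.

## 6. Convergence and optimality

Two stopping rules are considered in [3]. One omits (3) and stops when an optimal solution of the master program repeats a feasible assignment. It is justified by the next theorem, whose case $A=\{x^*\}$ gives [3, Theorem 2]. The deduction from (B2) is the same as in [7, Lemma 1].

**Theorem 2.** *Assume* (A1)–(A3). *Let $A$ contain an optimal solution $x^*$ of $S(y^*)$, and let $y^*$ be the assignment in some optimal solution of $M(A,W)$. Then $(x^*,y^*)$ is optimal in $P$.*

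**Proof.** The optimal value of $M(A,W)$ is at least $z(y^*)$ by (B2), and at most $z$ by (B1). Hence the feasible point $(x^*,y^*)$ costs at most $z$. □

The other rule is that of Step 3, and the main result concerns it.

**Theorem 3.** *Assume* (A1)–(A3). *The algorithm never selects an assignment twice, and so stops after at most $|U|$ iterations. When it stops, either $z^*<+\infty$ and $(x^*,y^*)$ is optimal in $P$, or $z^*=+\infty$ and $P$ is infeasible.*

**Proof.** Let $j\le i$. If $y^j\notin V$, then Step 2(b) has excluded $y^j$ from $M^i$. If $y^j\in V$, then by (B2) every feasible point of $M(A,W)$ with assignment $y^j$ costs at least $z(y^j)\ge z^*$, and so violates (3). Hence $y^{i+1}\neq y^j$.

By (B1), a feasible point of $P$ with cost below $z^*$ gives a feasible point of $M^i$. When the algorithm stops there is therefore no such point. If $z^*=+\infty$, this means that $P$ is infeasible. Otherwise $z^*$ is the cost of the feasible point $(x^*,y^*)$, which is thus optimal. □

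## 7. Theoretical comparison with earlier proofs

Every proof of Theorem 3 also establishes Lemma 1. To see this, take $U=\{y\}$ and $x^1=a$. If the lemma failed at $x$, then $(x,y,f_a(x))$ would be feasible in $M^1$ and $y$ would be selected again. The rest of the argument is the count in Section 6, so the proofs are best compared by how they reach the lemma.

*Through multipliers or duality* [2, 3, 7, 10]. When $X$ is a polytope, Lemma 1 says that $a$ solves a certain linear program. By linear programming duality, this is equivalent to the existence of KKT multipliers for $S(y)$ at $a$. Quoting that existence therefore quotes the essential step in dual form. Written out in full, this route obtains multipliers from a separation theorem or a theorem of the alternative, and then eliminates them by complementary slackness. Neither stage occurs in Section 2.

*Through feasible directions* [5, 9]. Here a constraint qualification such as Abadie's is assumed, which identifies the tangent cone of the feasible set with the cone of the linearized active constraints. This is a weaker hypothesis than (A3), and that additional generality is not claimed here. To obtain the theorem of [3] from it, however, one must still prove that Slater's condition implies the equality of the two cones. The usual derivation separates active from inactive constraints, perturbs a direction toward the Slater point, and removes the perturbation by closedness of the tangent cone. The first-order necessary condition on that cone must then be applied.

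Lemma 1 keeps the perturbation and dispenses with the rest, for two reasons. First, the objective is treated as one more row of $h$. Its strict inequality leaves room for one fixed $\varepsilon$, so no limit of directions is taken and no separate optimality condition is needed. Secondly, in the form (1) the term $(1-t)h(a)$ is nonpositive in every row, so active and inactive rows are handled alike. All points used are convex combinations of points of $X$, and the inequalities describing $X$ never enter.

The shorter argument also covers the setting of [5] in which $f(x,y)$ and $g(x,y)$ are jointly convex and differentiable, provided that Slater's condition is retained. Property (B1) is then (2) in the joint variables. At $y=y^i$, the cuts taken at $(x^i,y^i)$ reduce to the linearizations of $f(\cdot,y^i)$ and $g(\cdot,y^i)$, to which Lemmas 1 and 2 apply unchanged.

## 8. Conclusions

Finite convergence and optimality of the outer-approximation algorithm have been proved under (A1)–(A3), which are implied by the hypotheses of Duran and Grossmann. Apart from the attainment of minima on compact sets, only the definitions of convexity and of the derivative were used. The single expansion (1) shows that the cuts are valid, that they are exact at each feasible assignment already visited, and that cuts at a point of least violation exclude an infeasible assignment.

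## References

[1] M.S. Bazaraa, H.D. Sherali and C.M. Shetty, *Nonlinear Programming: Theory and Algorithms*, 3rd edition (Wiley, Hoboken, NJ, 2006).

[2] P. Bonami, L.T. Biegler, A.R. Conn, G. Cornuéjols, I.E. Grossmann, C.D. Laird, J. Lee, A. Lodi, F. Margot, N. Sawaya and A. Wächter, "An algorithmic framework for convex mixed integer nonlinear programs," *Discrete Optimization* 5 (2008) 186–204.

[3] M.A. Duran and I.E. Grossmann, "An outer-approximation algorithm for a class of mixed-integer nonlinear programs," *Mathematical Programming* 36 (1986) 307–339.

[4] V.-P. Eronen, M.M. Mäkelä and T. Westerlund, "On the generalization of ECP and OA methods to nonsmooth convex MINLP problems," *Optimization* 63 (2014) 1057–1073.

[5] R. Fletcher and S. Leyffer, "Solving mixed integer nonlinear programs by outer approximation," *Mathematical Programming* 66 (1994) 327–349.

[6] H.L. Hijazi and L. Liberti, "Constraint qualification failure in second-order cone formulations of unbounded disjunctions," IBM Research Report RC25480 (2014).

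[7] M. Lubin, E. Yamangil, R. Bent and J.P. Vielma, "Polyhedral approximation in mixed-integer convex optimization," arXiv:1607.03566 (2016).

[8] O.L. Mangasarian, *Nonlinear Programming* (McGraw-Hill, New York, 1969).

[9] E. Tamm and J. Kronqvist, "Separation, constraint qualifications, and cycling in outer approximation," arXiv:2606.26897 (2026).

[10] Z. Wei and M.M. Ali, "Convex mixed integer nonlinear programming problems and an outer approximation algorithm," arXiv:1502.06315 (2015).

## Appendix: Examples on the hypotheses

**Example 1: infeasible assignments must be excluded in Theorem 1** (adapted from [5]). Minimize $-2y-x$ subject to $x^2-1+2y\le0$, with $X=[-2,2]$ and $U=\{0,1\}$. Then $V=\{0\}$, assumption (A3) holds with $s=0$, and the solution is $(x,y)=(1,0)$ with cost $-1$.

The master program of [3, Theorem 1] has $A=\{1\}$ and $W=U$, so its cuts are $-x\le\mu$ and $x+y\le1$. Its solution is $(x,y)=(0,1)$ with $\mu=0=f(0)$ and cost $-2$, and this point is infeasible in $P$. Both implications of the original statement therefore fail.

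**Example 2: feasibility in $P$ must be required in Theorem 1** (compare [2, Example 1]). Minimize $-x_1$ subject to $x_1^2+x_2^2\le1$, with $X=[-1,1]^2$ and $U=\{0\}$. The solution is $a=(1,0)$, and its cuts are $-x_1\le\mu$ and $x_1\le1$. The point $x=(1,1)$ with $\mu=-1=f(x)$ is optimal in the master program and infeasible in $P$.

**Example 3: assumption (A3) cannot simply be dropped from Theorem 3** (compare [9, Example 1]; see also [6] on failures of constraint qualifications). Minimize $x$ subject to $x^2\le0$, with $X=[-1,1]$ and $U=\{0\}$. The only feasible point is $0$, where the linearized constraint reads $0\le0$. The point $(x,y,\mu)=(-1,0,-1)$ is feasible in every $M^i$, so the algorithm never stops.

**Example 4: gradients cannot be replaced by arbitrary subgradients** (compare [4] and [10, Example 3.1]). Minimize $|x|$, with $X=[-1,1]$ and $U=\{0\}$. If the subgradient $1$ is always used at the solution $0$, the only cut is $x\le\mu$. Again $(x,y,\mu)=(-1,0,-1)$ is feasible in every $M^i$.
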